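\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dle}{\mathrel{\dot{\le}}}
\newcommand{\CR}{C_{\mathrm{CR}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Sharper Outer Bound on the Common Randomness Capacity of Receiver-Decomposable Two-way Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
We study the common randomness (CR) capacity of finite-alphabet receiver-decomposable (RD) two-way channels whose terminals have no external randomness. We prove a single-letter outer bound above which the probability of agreement decays exponentially. The bound never exceeds that of Hajizadeh. On an explicit family of channels it is asymptotically half of that bound, and no valid bound can gain a larger factor. On another explicit channel it is strictly below the rate at which the terminals can generate mutual information, so no bound on that rate, even a multi-letter one, can match it. Together with an inner bound, it gives the capacity when one output is a deterministic function of the inputs, when each terminal can recover the other's input, and in all four of Hajizadeh's examples. The capacity of a general RD channel remains open.

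\section{Introduction}
CR capacity goes back to Ahlswede and Csisz\'ar \cite{AC}. Venkatesan and Anantharam \cite{VA} determined it, with a strong converse, for two terminals joined by a pair of independent one-way channels. Hajizadeh \cite{Haj} gave an outer bound for RD channels, in which the two noises are still independent but each output may depend on both inputs. Gohari and Kramer \cite{GK} later bounded the shared randomness rates of general networks. Section~\ref{sec:comp} shows that, for the present problem, their bound is never smaller than Hajizadeh's.

The binary example of \cite{Haj} shows what changes when the two directions interact. Alice sends $X_1$ and Bob sends $X_2$. Alice receives $X_2$ through a $BSC(p_1)$ if $X_1=0$ and through a $BSC(p_2)$ if $X_1=1$. Bob receives $X_1$ through a $BSC(q_1)$ if $X_2=0$ and through a $BSC(q_2)$ if $X_2=1$. An input therefore both carries old randomness and controls the supply of new randomness. With $h$ the binary entropy, we obtain the following capacities in the four cases considered there.
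\begin{itemize}
\item[i.] $p_1=p_2=q_1=0$ and $q_2=1/2$: the capacity is $\max_a\min\{a,h(a)\}\approx0.773$. The rate reported in \cite{Haj} is about $0.614$.
\item[ii.] $p_1=p_2=q_2=1/2$ and $q_1=0$: the capacity is $1$, as found in \cite{Haj}.
\item[iii.] $p_1=q_1=0$ and $p_2=q_2=1/2$: the capacity is $1$. The scheme described in \cite{Haj} achieves $2/3$.
\item[iv.] $p_1=p_2=0$: the capacity is $\max_a\min\{h(a),(1-a)h(q_1)+ah(q_2)\}$. This case was left open.
\end{itemize}

In these cases the earlier outer bound turns out to be tight. In general it is loose for two reasons. It allows the inputs to be correlated at no cost, and it counts all of the mutual information between the two output sequences as CR.

Our main result, Theorem~\ref{thm:main}, addresses both points. For the first we adapt the dependence balance method of Hekstra and Willems \cite{HW}, in the form of \cite[Lemma~1]{GK}. The treatment of the second is the main new step. We subtract the information that Alice's outputs carry about Bob's inputs when the CR is already known. We then limit how much the CR can reveal about those inputs, by coupling Bob's noise with a copy that is independent of Alice's outputs given her inputs.

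The coupling is Marton's \cite{Marton}. Concentration and coupling arguments were used earlier in converses for relay and interference channels \cite{Zhang,PW}. The exponential decay comes from the change of measure method of \cite{GE,TW}.

Theorem~\ref{thm:half} shows that the new bound can be about half of the earlier one. Theorem~\ref{thm:mi} shows that it can be strictly below the mutual information rate. For correlated sources, a gap between CR and mutual information is classical \cite{GacsKorner}. Here the gap occurs although the noises are independent and all correlation is created by the terminals' own transmissions. Both examples use points and lines over a finite field, a construction used by Muchnik \cite{Muchnik} and by Kaced and Romashchenko \cite{KR} to study common information and entropy inequalities.

We next fix the model.

\section{Definition}
All alphabets are finite and logarithms are to base $2$. We write $X=(X_1,X_2)$, $\mathcal X=\mathcal X_1\times\mathcal X_2$ and $H_k=H(Y_k|X)$ for $k=1,2$.

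\begin{definition}[\cite{Haj}]
An RD channel is a memoryless two-way channel with transition law $W_1(y_1|x)W_2(y_2|x)$. In a strategy of length $n$, Alice sends $X_{1,i}=f_i(Y_1^{i-1})$ and Bob sends $X_{2,i}=g_i(Y_2^{i-1})$. At the end they compute $\Phi(Y_1^n)$ and $\Psi(Y_2^n)$, with values in $[1:K]\cup\{e\}$. It is an $(n,K,\lambda)$ strategy if
\begin{equation}\label{eq:def}
\frac{1-\lambda}{K}\le\Pr\{\Phi=\Psi=l\}\le\frac{1+\lambda}{K},\qquad l\in[1:K].
\end{equation}
The CR capacity $\CR$ is the supremum of $\liminf\frac1n\log K_n$ over sequences of $(n,K_n,\lambda_n)$ strategies with $\lambda_n\to0$.
\end{definition}

The bound of \cite[Theorem~2]{Haj} is the maximum over $p(u,v)p(x_1|u)p(x_2|v)$ of
\[
\min\{H_1+H_2,\ H_1+i_2,\ H_2+i_1,\ i_1+i_2\}=\min\{H_1,i_1\}+\min\{H_2,i_2\},
\]
where $i_1=I(X_1;Y_2|X_2,V)$ and $i_2=I(X_2;Y_1|X_1,U)$. For a given input law, both $i_1$ and $i_2$ are largest when $U=X_1$ and $V=X_2$. That bound therefore equals
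\begin{equation}\label{eq:old}
\overline C=\max_{p(x)}\Big[\min\{H_1,I(X_1;Y_2|X_2)\}+\min\{H_2,I(X_2;Y_1|X_1)\}\Big].
\end{equation}

Our bound has two parameters, which may be chosen freely.

\begin{definition}
An \emph{auxiliary receiver} is any channel $F(z|x)$. A \emph{representation} of Bob's channel is a channel $G$ from $\mathcal X_1$ to a finite set $\mathcal N$, together with a map $\phi$, such that $\phi(N,x_2)\sim W_2(\cdot|x_1,x_2)$ whenever $N\sim G(\cdot|x_1)$. For $r\ge0$ we put
\[
\gamma(r)=\max\big\{h(t)+t\log|\mathcal N|:\ 0\le t\le\min(1,\sqrt r)\big\}.
\]
\end{definition}

A representation always exists: let $N$ list one sample of $W_2(\cdot|x_1,x_2)$ for each $x_2$, and let $\phi$ select the appropriate entry. The function $\gamma$ is continuous and nondecreasing.

\section{Outer Bound}
Fix $F$ and $(G,\phi)$. Consider $(n,K_n,\lambda_n)$ strategies, for an unbounded set of lengths $n$, with
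\begin{equation}\label{eq:subexp}
\lambda_n<1,\qquad \tfrac1n\log(1-\lambda_n)\to0 .
\end{equation}
Put $R_n=\frac1n\log K_n$. We write $\doteq$ and $\dle$ for relations that hold up to an additive term tending to $0$. We derive constraints on $R_n$ and then collect them in Theorem~\ref{thm:main}.

\subsection{Conditioning on agreement}
Realize the channel as follows. Given the past, draw $Y_{1,i}\sim W_1(\cdot|X_i)$, $M_i\sim G(\cdot|X_{1,i})$ and $Z_i\sim F(\cdot|X_i)$ independently, and set $Y_{2,i}=\phi(M_i,X_{2,i})$. By induction, $Y_2^{i-1}$ and $X_{2,i}$ are functions of $M^{i-1}$.

Let $O_i=(Y_{1,i},M_i,Z_i)$. Let $P$ be the law of $O^n$, and let $Q$ be $P$ conditioned on $\{\Phi=\Psi\ne e\}$. This event has probability at least $1-\lambda_n$, so
\[
\delta_n\triangleq\tfrac1nD(Q\|P)=-\tfrac1n\log P\{\Phi=\Psi\neq e\}\to0 .
\]
Under $Q$, the variable $L\triangleq\Phi=\Psi$ is a function of $Y_1^n$ and also a function of $Y_2^n$. By \eqref{eq:def}, each of its $K_n$ values has probability at most $2^{1+n\delta_n}/K_n$. Hence
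\begin{equation}\label{eq:HL}
R_n\doteq\tfrac1nH(L).
\end{equation}
In particular, $R_n$ is bounded.

Let $J$ be uniform on $[1:n]$ and independent of everything else. A letter without a time index denotes its value at time $J$. Define
\[
\Pi=(J,O^{J-1}),\quad U=(J,Y_1^{J-1}),\quad V=(J,Y_2^{J-1}),\quad T=(J,Z^{J-1}).
\]
Then $X,U,V,T$ are functions of $\Pi$, while $X_1$ is a function of $U$ and $X_2$ is a function of $V$. Define a second law of $(\Pi,O,L)$ by
\[
\widetilde Q(\pi,o,l)=Q(\pi)\,W_1(y_1|x)G(m|x_1)F(z|x)\,Q(l|\pi,o),
\]
where the last factor is chosen arbitrarily if it is undefined. The chain rule gives $D(Q_{\Pi OL}\|\widetilde Q)=\delta_n$. By Pinsker's inequality, the two laws are within $\sqrt{\delta_n}$ in total variation.

We use the uniform continuity of conditional entropy \cite[Lemma~2]{Winter}. If $A$ takes at most $d$ values and two laws of $(A,B)$ are within $\epsilon\le1$ in total variation, then their values of $H(A|B)$ differ by at most $2\epsilon\log d+(1+\epsilon)h(\epsilon/(1+\epsilon))$. This does not depend on the alphabet of $B$.

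Every single-letter quantity below that is determined by the law of $(\Pi,O,L)$ is a signed sum of such entropies, with $d$ independent of $n$. Its values under $Q$ and $\widetilde Q$ thus differ by $o(1)$. We evaluate these quantities under $\widetilde Q$, where the channel law holds exactly. We evaluate $n$-letter quantities under $Q$.

\subsection{The output entropies}
Let $r_1=I(X_1;Y_2|X_2,V)$ and $r_2=I(X_2;Y_1|X_1,U)$. As in \cite{Haj}, the chain rule gives
\begin{align}
\tfrac1nH(Y_1^n,Y_2^n)&\doteq H(Y_1,Y_2|U,V)=H_1+H_2,\label{eq:H12}\\
\tfrac1nH(Y_1^n)&\doteq H(Y_1|U)=H_1+r_2,\label{eq:H1}\\
\tfrac1nH(Y_2^n)&\doteq H(Y_2|V)=H_2+r_1,\label{eq:H2}\\
\tfrac1nI(Y_1^n;Y_2^n)&\doteq r_1+r_2.\label{eq:I}
\end{align}
A marginal entropy is at most the joint entropy. Also $H(Y_1|U)\le H(Y_1|X_1)$ and $H(Y_2|V)\le H(Y_2|X_2)$. Therefore
\begin{equation}\label{eq:basic}
r_1\dle\min\{H_1,I(X_1;Y_2|X_2)\},\qquad r_2\dle\min\{H_2,I(X_2;Y_1|X_1)\}.
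\end{equation}

\subsection{The auxiliary receiver}
The same expansion, with $Z^n$ included, gives
\begin{align*}
\tfrac1nH(Z^n)&\doteq H(Z|T),\\
\tfrac1nH(Y_k^n,Z^n)&\dle H(Y_k,Z|X_k,T),\qquad k=1,2,\\
\tfrac1nH(Y_1^n,Y_2^n,Z^n)&\doteq H_1+H_2+H(Z|X).
\end{align*}
Substitute these, with \eqref{eq:H12} and \eqref{eq:H2}, into $H(Z^n|Y_1^n,Y_2^n)\le H(Z^n|Y_2^n)$. The result is $H(Z|X)\dle H(Y_2,Z|X_2,T)-H_2-r_1$. This inequality and its mirror image read
\begin{equation}\label{eq:flow}
r_1\dle I(X_1;Y_2,Z|X_2,T),\qquad r_2\dle I(X_2;Y_1,Z|X_1,T).
\end{equation}
Substituting instead into $0\le I(Y_1^n;Y_2^n|Z^n)$ gives the dependence balance constraint
\begin{align}
0&\dle H(Y_1,Z|X_1,T)+H(Y_2,Z|X_2,T)-H(Y_1,Y_2,Z|X,T)-H(Z|T)\nonumber\\
&=I(X_1,Y_1;X_2,Y_2|T,Z)-I(X_1;X_2|T).\label{eq:db}
\end{align}

\subsection{The information that is not made common}
Since $L$ is a function of $Y_1^n$, we have $H(L)=\sum_iI(L;Y_{1,i}|Y_1^{i-1})$, and so
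\begin{equation}\label{eq:key1}
R_n\doteq I(L;Y_1|X_1,U).
\end{equation}
Moreover,
\begin{align*}
I(Y_1^n;Y_2^n)-H(L)&\stackrel{(a)}{=}I(Y_1^n;Y_2^n|L)=\sum_{i=1}^nI(Y_{1,i};Y_2^n|Y_1^{i-1},L)\\
&\stackrel{(b)}{\ge}\sum_{i=1}^nI(Y_{1,i};X_{2,i}|Y_1^{i-1},L),
\end{align*}
where $(a)$ holds because each output sequence determines $L$, and $(b)$ holds because $Y_2^n$ determines $X_{2,i}$. By \eqref{eq:HL} and \eqref{eq:I},
\begin{equation}\label{eq:key2}
R_n\dle r_1+r_2-I(X_2;Y_1|X_1,U,L).
\end{equation}
The subtracted term vanishes if $(U,L)$ determines $X_2$. The next step limits this possibility.

\subsection{A copy of Bob's noise}
We first measure how much Alice's \emph{entire} output sequence biases Bob's noise:
\begin{align*}
\kappa&\triangleq\frac1n\sum_{i=1}^n\E_Q\,D\big(Q_{M_i|Y_1^n,M^{i-1}}\,\big\|\,G(\cdot|X_{1,i})\big)\\
&=\tfrac1nH(Y_1^n)-\tfrac1nH(Y_1^n,M^n)-\E_Q\log G(M|X_1)\\
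&\stackrel{(a)}{\doteq}(H_1+r_2)-\big(H_1+H(M|X_1)\big)+H(M|X_1)=r_2 .
\end{align*}
In $(a)$ we use \eqref{eq:H1}, the chain rule for $H(Y_1^n,M^n)$, and the fact that $\log G(M|X_1)$ is bounded on the supports of $Q$ and $\widetilde Q$.

Now extend $Q$ by variables $N_1,\dots,N_n$. For each $i$ and each value of $(Y_1^n,M^{i-1})$, fix a maximal coupling of $Q_{M_i|Y_1^n,M^{i-1}}$ and $G(\cdot|X_{1,i})$. Given $O^n$, draw the $N_i$ independently, each from the conditional law of the second coordinate of its coupling given that the first is $M_i$.

The sequence $N^{i-1}$ is generated from $(Y_1^n,M^{i-1})$ and independent randomness. Hence
\begin{equation}\label{eq:copy}
\text{given }(Y_1^n,M^{i-1},N^{i-1}),\quad N_i\sim G(\cdot|X_{1,i}).
\end{equation}
Let $S=(J,N^{J-1})$ and $N=N_J$. Quantities involving $S$ or $N$ are evaluated under the extended $Q$. Property \eqref{eq:copy} has two consequences.
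\begin{itemize}
\item The law of $(X,S,N)$ has the form $p(x)p(s|x)G(\nu|x_1)$, with the same $p(x)$ as under $\widetilde Q$.
\item Given $Y_1^n$, the law of $N^n$ is $\prod_iG(\cdot|X_{1,i})$. Thus $N^{i-1}$ is independent of $Y_1^n$ given $Y_1^{i-1}$, and so $I(L;S|U)=0$.
\end{itemize}
The second consequence gives
\begin{equation}\label{eq:c1}
I(L;X_2|X_1,U)\dle I(L;X_2,S|U)=I(L;X_2|U,S)\le H(X_2|X_1,S).
\end{equation}

By the inequalities of Pinsker and Jensen, $\Pr\{M\ne N\}\le\sqrt\kappa$. Fano's inequality then gives $H(M|N)\le\gamma(\kappa)\doteq\gamma(r_2)$. Since $M^{i-1}$ determines $X_{2,i}$,
\[
nH(N|S)=H(N^n)\le\sum_{i=1}^nH(M_i,N_i|M^{i-1},N^{i-1})\le nH(N|S,X_2)+nH(M|N).
\]
Therefore
\begin{equation}\label{eq:c2}
I(X_2;N|S)\dle\gamma(r_2).
\end{equation}
Since $M^n$ determines $Y_2^n$,
\[
I(Y_1^n;Y_2^n)\le I(Y_1^n;N^n)+H(M^n|N^n)\le nI(X_1;N|S)+nH(M|N),
\]
where the last step uses $H(N^n|Y_1^n)=nH(N|X_1,S)$. By \eqref{eq:I},
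\begin{equation}\label{eq:c3}
r_1+r_2\dle I(X_1;N|S)+\gamma(r_2).
\end{equation}

\subsection{Cardinalities and the limit}
From now on regard $r_1$ as a number, so that $V$ is no longer needed. The constraints \eqref{eq:basic}--\eqref{eq:key2} and \eqref{eq:c1}--\eqref{eq:c3} depend only on the three laws of
\[
(X,T,Y_1,Y_2,Z),\qquad(X,U,Y_1,L),\qquad(X,S,N),
\]
which share the marginal $p(x)$. We reduce each law by Carath\'eodory's theorem, changing only the weights of the values of an auxiliary variable.

For each $u$, reweight the values of $L$ so as to preserve the law of $(X,Y_1)$ and the quantities $H(Y_1|X_1,L)$, $H(X_2|X_1,L)$ and $I(X_2;Y_1|X_1,L)$, all conditioned on $U=u$. This needs at most $|\mathcal X||\mathcal Y_1|+3$ values. The same labels can be used for every $u$, because every term containing $L$ is conditioned on $U$.

Next reweight the values of $U$, preserving $p(x)$ and the four information terms that contain $U$, one of which is $r_2$. This needs at most $|\mathcal X|+4$ values. Each of $T$ and $S$ must preserve $p(x)$ and three quantities, where the difference in \eqref{eq:db} counts as one. Each needs at most $|\mathcal X|+3$ values. None of these operations changes the channel laws.

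The three laws and $(R_n,r_1,r_2)$ now lie in a compact set that does not depend on $n$. Along any convergent subsequence, the constraints hold exactly in the limit. We arrive at the main result.

\begin{theorem}\label{thm:main}
Fix an RD channel, an auxiliary receiver $F$ and a representation $(G,\phi)$. Let $C^*$ be the largest $R\ge0$ for which there are numbers $r_1,r_2\ge0$ and laws
\[
p(x)p(t|x)W_1(y_1|x)W_2(y_2|x)F(z|x),
\]
\[
p(x)p(u|x)W_1(y_1|x)p(l|u,x,y_1),\qquad p(x)p(s|x)G(\nu|x_1),
\]
with $|\mathcal T|,|\mathcal U|,|\mathcal S|\le|\mathcal X|+4$ and $|\mathcal L|\le|\mathcal X||\mathcal Y_1|+3$, such that
\begin{align}
R=I(L;Y_1|X_1,U)&\le r_1+r_2-I(X_2;Y_1|X_1,U,L),\label{T1}\\
r_1&\le\min\{H_1,\ I(X_1;Y_2|X_2),\ I(X_1;Y_2,Z|X_2,T)\},\label{T2}\\
r_2=I(X_2;Y_1|X_1,U)&\le\min\{H_2,\ I(X_2;Y_1|X_1),\ I(X_2;Y_1,Z|X_1,T)\},\label{T3}\\
I(X_1;X_2|T)&\le I(X_1,Y_1;X_2,Y_2|T,Z),\label{T4}\\
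I(L;X_2|X_1,U)&\le H(X_2|X_1,S),\label{T5}\\
I(X_2;N|S)&\le\gamma(r_2),\label{T6}\\
r_1+r_2&\le I(X_1;N|S)+\gamma(r_2).\label{T7}
\end{align}
Then
\[
\CR\le C^*\le\overline C .
\]
Moreover, for every $R>C^*$ there is $c>0$ such that, for all large $n$, every $(n,K,\lambda)$ strategy with $K\ge2^{nR}$ has $\lambda\ge1-2^{-cn}$. If $\lambda\le1$, such a strategy has $\Pr\{\Phi=\Psi\ne e\}\le2^{-cn}$.
\end{theorem}

\begin{IEEEproof}
The feasible set is compact. It is nonempty, since constant inputs and constant $T,U,L,S$ are feasible with $R=r_1=r_2=0$. So the maximum exists. Constraints \eqref{T1}--\eqref{T3} give $C^*\le\overline C$.

The derivation above shows that every limit point of $R_n$ is at most $C^*$, which gives $\CR\le C^*$. It used \eqref{eq:subexp} only through the facts $\lambda_n\le1$ and $\delta_n\to0$. If the last claim failed for every $c>0$, there would be a sequence of strategies with these two properties and $R_n\ge R>C^*$, a contradiction. The claim about $\lambda$ follows from $\Pr\{\Phi=\Psi\ne e\}\ge1-\lambda$.
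\end{IEEEproof}

One may take the infimum of $C^*$ over $F$ and $(G,\phi)$, and one may exchange the roles of the terminals.

\section{Inner Bound}
We follow the idea of \cite{VA}: the noise observed in one block becomes the message of the next. Fix a law $p(t)p(x_1|t)p(x_2|t)$, and choose nonnegative rates
\[
\rho_1<\min\{H_1,I(X_1;Y_2|X_2,T)\},\qquad\rho_2<\min\{H_2,I(X_2;Y_1|X_1,T)\}.
\]
If a minimum is zero, take the corresponding rate to be zero. Let $K_k=\lceil2^{m\rho_k}\rceil$.

Shannon's random coding argument for the two-way channel, with coded time sharing \cite{Shannon}, \cite[Ch.~17]{EK}, gives non-adaptive codes of length $m$ and sizes $K_1,K_2$ with the following property. For independent uniform messages, with probability $1-o(1)$ both messages are decoded and the pair of codewords is typical. Here typical means that the joint type is within $o(1)$ of $p(x)$.

A terminal that knows both input blocks can extract a message from its output block. It ranks the block within its conditional type class given the inputs, and reduces the rank modulo $K_k$. The block is uniform within its class. For typical inputs, the class has $2^{m(H_k-o(1))}$ elements with probability $1-o(1)$. The two output blocks are independent given the inputs. So, for typical inputs, the extracted pair is within $o(1)$ of uniform in total variation.

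Fix $b$ and use $b+1$ blocks. In block $0$ the terminals send a fixed typical pair. In block $j\ge1$ they send the messages extracted from block $j-1$, each using its decoded version of the other's input. They output the list of all $2b$ messages.

To analyze this, suppose first that extraction uses the true inputs, and let $\Omega_j$ be the message pair of block $j$. Given $\Omega_1,\dots,\Omega_j$, the pair $\Omega_{j+1}$ is within $o(1)$ of uniform whenever the codewords of $\Omega_j$ are typical. By induction, $(\Omega_1,\dots,\Omega_b)$ is within $o(1)$ of uniform, and all blocks are decoded with probability $1-o(1)$. The actual scheme coincides with this one until the first decoding error. Hence, with $K=(K_1K_2)^b$ and $\mu_l=\Pr\{\Phi=\Psi=l\}$,
\[
\sum_{l=1}^K|\mu_l-1/K|\le\epsilon_m\to0 .
\]
At least $(1-\sqrt{\epsilon_m})K$ values of $l$ satisfy $|\mu_l-1/K|\le\sqrt{\epsilon_m}/K$. Keep these values and map the others to $e$. This gives \eqref{eq:def} with $\lambda=2\sqrt{\epsilon_m}$, at a rate tending to $\frac b{b+1}(\rho_1+\rho_2)$. Other lengths are handled by padding. Letting $b\to\infty$ proves the following.

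\begin{theorem}\label{thm:inner}
For every RD channel, $\CR\ge\underline C$, where
\[
\underline C=\sup_{p(t)p(x_1|t)p(x_2|t)}\Big[\min\{H_1,I(X_1;Y_2|X_2,T)\}+\min\{H_2,I(X_2;Y_1|X_1,T)\}\Big].
\]
\end{theorem}

For any $p(x)$, the choice $T=X_2$ attains the first summand of \eqref{eq:old}, and $T=X_1$ attains the second. Thus
\begin{equation}\label{eq:chain}
\tfrac12\overline C\le\underline C\le\CR\le C^*\le\overline C .
\end{equation}

\section{Comparison}\label{sec:comp}
For two terminals and no eavesdropper, the bound of \cite[Theorem~1]{GK} is
\[
\max_{p(x)}\big[I(X_1,Y_1;X_2,Y_2|Z)-I(X_1;X_2)+I(X,Y_1,Y_2;Z)\big],
\]
where $Z$ is the output of an arbitrary channel from $(X,Y_1,Y_2)$. The bracket is at least $I(X_1,Y_1;X_2,Y_2)-I(X_1;X_2)$. On an RD channel this equals $I(X_1;Y_2|X_2)+I(X_2;Y_1|X_1)$. That bound is therefore at least $\overline C$, and it suffices to compare $C^*$ with $\overline C$.

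\subsection{Channels on which the bounds meet}
If $W_1$ depends only on $x_2$ and $W_2$ only on $x_1$, replacing $p(x)$ by the product of its marginals does not decrease \eqref{eq:old}. So $\underline C=\overline C$, and we recover the capacity of \cite{VA}. If $Y_1$ is a deterministic function of $X$, then $H_1=0$, and $T=X_1$ again gives $\underline C=\overline C$.

Now suppose that the channel has the following two properties:
\begin{itemize}
\item[(P1)] for each $x_2$, the laws $W_2(\cdot|x_1,x_2)$ have disjoint supports as $x_1$ varies;
\item[(P2)] for each $x_1$, any two of the laws $W_1(\cdot|x_1,x_2)$ are equal or have disjoint supports.
\end{itemize}
Take the deterministic auxiliary receiver $Z=(X_1,W_1(\cdot|X))$. It is a function of $(X_2,Y_2)$ by (P1) and of $(X_1,Y_1)$ by (P2), so it can be deleted from \eqref{T2} and \eqref{T3}. Given $Z$, the pair $(X_1,Y_1)$ is independent of $(T,X_2,Y_2)$. Hence \eqref{T4} forces $I(X_1;X_2|T)=0$, and $C^*\le\underline C$.

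\begin{corollary}\label{cor:exact}
Suppose that one output of an RD channel is a deterministic function of the inputs, or that (P1) and (P2) hold. The latter includes every RD channel on which each terminal can recover the other's input. Then $\CR=\underline C$, and the exponential strong converse of Theorem~\ref{thm:main} holds at every rate above $\CR$.
\end{corollary}

As an example, take binary inputs, $Y_1=(X_2,\xi_1)$ and $Y_2=(X_1,\xi_2)$. Let $\xi_1,\xi_2$ be independent fair bits if $X_1=X_2$, and zero otherwise. With $a=\Pr\{X_1=X_2\}$, \eqref{eq:old} gives
\[
\overline C=2\max_a\min\{a,h(a)\}\approx1.546 .
\]
To find $\underline C$, let $u$ be the average of $(1-2\Pr\{X_k=1|T\})^2$ over $T$ and $k\in\{1,2\}$. Conditional independence gives $H_1+H_2=2a\le1+u$. The function
\[
\psi(u)=h\Big(\frac{1-\sqrt u}2\Big)=1-\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}
\]
is concave, so $H(X_1|T)+H(X_2|T)\le2\psi(u)$. Independent, identically distributed inputs attain both bounds. Hence
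\[
\CR=\max_{0\le u\le1}\min\{1+u,2\psi(u)\}\approx1.391<\overline C .
\]

We can also settle the examples of the introduction. Suppose $p_1=p_2=p$. Put $a=\Pr\{X_2=1\}$, $\bar h(a)=(1-a)h(q_1)+ah(q_2)$ and $a*p=a(1-p)+(1-a)p$. Then $H_1=h(p)$, $H_2=\bar h(a)$, and
\[
I(X_1;Y_2|X_2)\le1-\bar h(a),\qquad I(X_2;Y_1|X_1)\le h(a*p)-h(p).
\]
Both are equalities when $X_1$ is uniform and independent of $X_2$. So $\underline C=\overline C$, and
\[
\CR=\max_{0\le a\le1}\Big[\min\{h(p),1-\bar h(a)\}+\min\{\bar h(a),h(a*p)-h(p)\}\Big].
\]
This covers cases i, ii and iv. In case iii, $\overline C\le\max H(Y_1|X_1)\le1$, and independent uniform inputs give $\underline C\ge\frac12+\frac12$.

\subsection{A factor of two}
Consider the plane $\mathbb F_q^2$, where ``line'' means non-vertical line. There are $q^2$ points and $q^2$ lines. Each line has $q$ points, and each point lies on $q$ lines, one of each slope. We claim that a random point $w$ and a random line $\ell$, jointly distributed with any variable $S$, satisfy
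\begin{equation}\label{eq:pl}
H(\ell|w,S)+H(w|\ell,S)\le I(w;\ell|S)+(1+6\epsilon)\log q+4,\qquad\epsilon=\Pr\{w\notin\ell\}.
\end{equation}

By averaging, it is enough to treat constant $S$. Let $\hat w$ be a conditionally independent copy of $w$ given $\ell$. Then
\[
H(\ell|w)=I(\ell;\hat w|w)+H(\ell|w,\hat w)\le I(w;\ell)+H(\ell|w,\hat w),\qquad H(w|\ell)=H(\hat w|\ell,w).
\]
To bound $H(\ell|w,\hat w)+H(\hat w|\ell,w)$, condition on which of the following three events occurs. This costs at most $2\log3<4$.
\begin{itemize}
\item Both points lie on $\ell$ and are equal. Then the two entropies are at most $\log q$ and $0$.
\item Both points lie on $\ell$ and are distinct. Then they are at most $0$ and $\log q$.
\item Some point is off $\ell$. This has probability at most $2\epsilon$, and each entropy is at most $2\log q$.
\end{itemize}
Averaging over the three events proves \eqref{eq:pl}.

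Now let Alice's input be a point and Bob's input a line. Let $Z=X$ if the point lies on the line, and let $Z$ be an erasure otherwise. The outputs are $Y_k=(Z,\xi_k)$, where $\xi_1,\xi_2$ are fresh independent uniform elements of $\mathbb F_q$. Here $H_1=H_2=\log q$. A uniform incident pair makes both mutual informations in \eqref{eq:old} equal to $\log q$, so $\overline C=2\log q$.

Use $Z$ as the auxiliary receiver, with any representation. Put $\Delta=H(Z|X_1,T)+H(Z|X_2,T)$. Constraints \eqref{T1}--\eqref{T3} give $R\le\Delta$, and \eqref{T4} becomes $H(Z|T)\le\Delta$.

Let $\tau$ be the probability of incidence. If $\tau=0$ then $\Delta=0$. Otherwise, under the law conditioned on incidence, let
\[
\alpha=H(X_1|X_2,T)+H(X_2|X_1,T),\qquad\iota=I(X_1;X_2|T).
\]
Conditioning on the indicator of incidence gives
\[
\tau(\alpha+\iota)\le H(Z|T)\le\Delta\le2+\tau\alpha ,
\]
so $\tau\iota\le2$. By \eqref{eq:pl}, $\alpha\le\iota+\log q+4$. Hence $\Delta\le\log q+8$. With \eqref{eq:chain}, this proves the following.

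\begin{theorem}\label{thm:half}
For every prime power $q$, the channel and auxiliary receiver above satisfy
\[
\log q\le\CR\le C^*\le\log q+8,\qquad\overline C=2\log q .
\]
Thus $C^*/\overline C\to1/2$ and $C^*/\CR\to1$ as $q\to\infty$. On no RD channel is a valid outer bound smaller than $\overline C/2$.
\end{theorem}

\subsection{Below the mutual information}
The converse of \cite{Haj} bounds $\log K$ by $I(Y_1^n;Y_2^n)$ and by three output entropies, each of which is at least $I(Y_1^n;Y_2^n)$. Evaluating these $n$-letter quantities exactly and maximizing over strategies would give the bound
\[
I_\infty=\limsup_{n\to\infty}\frac1n\max_{f,g}I(Y_1^n;Y_2^n).
\]
We now use \eqref{T5}--\eqref{T7} to go below $I_\infty$.

\emph{The channel.} Let $q=2^{64}$ and $\theta=1-2^{-1/400}$. Alice's input is a pair of points $X_1=(w,w')$. Bob's input is a line $X_2=\ell$, whose slope we call $\sigma$. The outputs use independent noises and are as follows.
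\begin{itemize}
\item Bob receives $Y_2=(\zeta,\ell')$. Here $\zeta$ is the first coordinate of $w$ if $w\in\ell$, and $\zeta=0$ otherwise. The line $\ell'$ is uniform among the lines through $w'$.
\item Alice receives $Y_1=(\xi,\mathcal E)$. Here $\xi$ is a fresh uniform point. The set $\mathcal E\subseteq\mathbb F_q$ omits $\sigma$ and contains each other element independently with probability $\theta$.
\end{itemize}

Let $\eta$ be the capacity of the channel $\sigma\mapsto\mathcal E$. Let $\beta$ be the law of a set that contains every element of $\mathbb F_q$ independently with probability $\theta$. For every slope, $D(P_{\mathcal E|\sigma}\|\beta)=1/400$, so $\eta\le1/400$.

The entropy of $\mathcal E$ given a slope does not depend on that slope. By strict concavity of entropy, the capacity-achieving law of $\mathcal E$ is therefore unique. That law determines the law of $\sigma$, since $\Pr\{j\in\mathcal E\}=\theta\Pr\{\sigma\ne j\}$. By symmetry, the uniform law is the only law of $\sigma$ that achieves $\eta$.

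\emph{A strategy with large mutual information.} Let Alice send $w'_i=\xi_{i-1}$ and $w_i=\xi_{i-2}$, and let Bob send $\ell_i=\ell'_{i-1}$. Inputs that these rules leave undefined are fixed constants.

For $1\le j\le n-2$, the line $\ell_{j+2}=\ell'_{j+1}$ passes through $w_{j+2}=\xi_j$. Its slope $\sigma_{j+2}$ is uniform and independent of $\xi_j$. Bob learns $\xi_j$ from this line and $\zeta_{j+2}$. So Bob knows $(\xi_j,\sigma_{j+2})$ and Alice knows $(\xi_j,\mathcal E_{j+2})$. The triples $(\xi_j,\sigma_{j+2},\mathcal E_{j+2})$ are independent over $j$. Hence $I(Y_1^n;Y_2^n)\ge(n-2)(2\log q+\eta)$, and
\begin{equation}\label{eq:Iinf}
I_\infty\ge128+\eta .
\end{equation}

\emph{The outer bound.} Take any $F$, and take the representation $N=(w,\ell')$. Then $\log|\mathcal N|=256$. At every feasible point of Theorem~\ref{thm:main},
\[
r_1\le I(X_1;Y_2|X_2)\le H(\zeta)+64\le128,\qquad r_2=I(\sigma;\mathcal E|X_1,U)\le\eta .
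\]
Since $\sqrt{r_2}\le1/20$, we also have $\gamma\triangleq\gamma(r_2)\le1+256/20=13.8$.

Suppose that some feasible point has $R\ge128+\eta$. By \eqref{T1}, $R=128+\eta$, $r_1=128$, $r_2=\eta$ and $I(X_2;Y_1|X_1,U,L)=0$. It follows that
\begin{itemize}
\item[(a)] $\zeta$ is uniform, and so $\Pr\{w\notin\ell\}\le1/q$;
\item[(b)] $\sigma$ is uniform given $(X_1,U)$;
\item[(c)] $\sigma$ and $\mathcal E$ are independent given $(X_1,U,L)$.
\end{itemize}
We show that these facts violate \eqref{T5}.

First consider the left side of \eqref{T5}. Let $\Sigma$ be the support of the conditional law of $\sigma$ given $(X_1,U,L)$. Since $\sigma\notin\mathcal E$ always, (c) implies that $\mathcal E$ avoids all of $\Sigma$. Under $\beta$, avoiding a fixed set $\Sigma$ has probability $2^{-|\Sigma|/400}$. Hence $D(P_{\mathcal E|X_1,U,L}\|\beta)\ge|\Sigma|/400$. By convexity, $D(P_{\mathcal E|X_1,U}\|\beta)\le1/400$. The equality in \eqref{T1} now gives
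\[
129>R\ge I(L;\mathcal E|X_1,U)=\E\,D(P_{\mathcal E|X_1,U,L}\|\beta)-\E\,D(P_{\mathcal E|X_1,U}\|\beta)\ge\frac{\E|\Sigma|-1}{400}.
\]
Thus $\E|\Sigma|<2^{16}$, and Jensen's inequality gives $H(\sigma|X_1,U,L)<16$. By (b),
\begin{equation}\label{eq:left}
I(L;X_2|X_1,U)\ge I(L;\sigma|X_1,U)>64-16=48 .
\end{equation}

Now consider the right side of \eqref{T5}. Constraint \eqref{T6} gives $I(w;\ell|S)\le\gamma$. Also
\[
I(X_1;N|S)=H(w,\ell'|S)-64\le H(w|S)+64,
\]
so \eqref{T7} gives $H(w|S)\ge64-\gamma$. Therefore $H(w|\ell,S)\ge64-2\gamma$. By (a) and \eqref{eq:pl},
\begin{equation}\label{eq:right}
H(X_2|X_1,S)\le H(\ell|w,S)\le\gamma+64\Big(1+\frac6q\Big)+4-(64-2\gamma)<3\gamma+5\le46.4 .
\end{equation}

Inequalities \eqref{eq:left} and \eqref{eq:right} contradict \eqref{T5}. The maximum that defines $C^*$ is attained, so $C^*<128+\eta$. With \eqref{eq:Iinf}, we have proved the following.

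\begin{theorem}\label{thm:mi}
For the RD channel and representation above,
\[
\CR\le C^*<I_\infty .
\]
In particular, the CR capacity of an RD channel can be strictly smaller than the largest rate at which its terminals can generate mutual information.
\end{theorem}

The argument shows that this gap is positive but does not estimate its size, and we have not tried to make the alphabets small.

\end{document}
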